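# False edges caused by pre-identified true edges: sharp asymptotic bounds for ℓ₁-penalized Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Yu *and others* (2015) remove the ℓ₁-penalty from edges of a Gaussian graphical model that are known in advance. They show that, when all true edges are known, this cannot lower the asymptotic probability of selecting no false edge. We determine how far this guarantee extends to the expected *number* of false edges. Throughout, the sample size $n$ tends to infinity with the model fixed, and the estimators being compared share a tuning parameter of order $\sqrt n$.

Let $N$ be the number of non-edges. For the penalized likelihood estimator, we show that knowing the true edges can multiply the expected number of false edges by $(1/2+o(1))\log N/\log\log N$. No larger factor is possible, provided a baseline below one is counted as one. The upper bound follows from a new inequality for the size of the lasso model, valid for every invertible design. For the regression-based estimator of Yu *and others*, with the diagonal of the concentration matrix known, the worst factor lies between $N-1$ and $N$. For both estimators, the factor is at most a polynomial in the condition number of the concentration matrix, whatever the dimension.

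*Keywords*: Anderson's inequality; Degrees of freedom; False edges; Gaussian graphical models; Lasso; Partially identified graph.

## 1. INTRODUCTION

When a gene network is estimated from expression data, some interactions are usually on record already. It is natural to exempt them from penalization and to expect fewer spurious interactions in return. Each spurious interaction may lead to a wasted experiment, so their number matters.

Let $X=(X_1,\dots,X_p)^{\mathrm T}$ be a centered Gaussian vector with concentration matrix $\Omega=(\sigma^{ij})$. Write $E=\{(i,j): i<j,\ \sigma^{ij}\ne0\}$ for its edges, $\mathcal G_0$ for the other pairs, and $N=|\mathcal G_0|\geq1$. Common estimators of $E$ include the ℓ₁-penalized likelihood (Yuan and Lin, 2007; Friedman *and others*, 2008) and the joint regression method SPACE (Peng *and others*, 2009). Yu *and others* (2015) leave a known set $\mathcal K\subseteq E$ unpenalized. They call the resulting version of SPACE the SCPG method, and note that the likelihood can be modified in the same way. Vaswani and Lu (2010) use the same device in compressed sensing.

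Let $\mathrm{FP}(\mathcal K)$ be the limiting number of false edges and $F(\mathcal K)$ its mean. Using the inequality of Anderson (1955), Yu *and others* (2015, Theorem 3.1) obtain

$$\mathrm P\{\mathrm{FP}(E)=0\}\ \ge\ \mathrm P\{\mathrm{FP}(\emptyset)=0\}.\tag{1.1}$$

Their simulations also show gains in the true negative rate, whose limiting mean is $1-F(\mathcal K)/N$. The estimates in those simulations contain tens or hundreds of false edges, so the event in (1.1) says little about them. For the means, (1.1) gives only

$$F(E)\le N\,\mathrm P\{\mathrm{FP}(E)>0\}\le N\,\mathrm P\{\mathrm{FP}(\emptyset)>0\}\le N F(\emptyset).\tag{1.2}$$

The size of the lasso model has been studied from several directions. Zhang and Huang (2008) and Belloni and Chernozhukov (2013) bound it under sparse eigenvalue conditions when the penalty dominates the noise. Su *and others* (2017) bound the false discovery proportion from below for independent Gaussian designs. For general designs, Zou *and others* (2007) and Tibshirani and Taylor (2012) identify the mean size with the degrees of freedom, and Bellec and Zhang (2021) bound the variance of the size. The closest result to ours is the noise barrier of Bellec (2018), by which the *prediction error* of the lasso is smallest when there is no signal. We know of no earlier comparison of this kind for the model size under arbitrary designs.

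In this paper, we find the best possible replacement for the factor $N$ in (1.2). For the likelihood estimator it is $(1/2+o(1))\log N/\log\log N$, with $F(\emptyset)$ replaced by $\max\{F(\emptyset),1\}$. A sparse hub network already attains this order. For SCPG with known diagonal, the factor cannot be reduced below $N-1$: SPACE may select one false edge while SCPG, given the entire true graph, selects all but one of the non-edges. These examples are necessarily ill conditioned, because we also prove a dimension-free bound in terms of the condition number.

Section 2 reduces both estimators to a lasso problem. Section 3 states the upper bounds, Section 4 gives the extremal networks, and Section 5 concludes. All proofs are in the appendices.

## 2. LIMITING PROBLEM FOR A PARTIALLY IDENTIFIED GRAPH

Let $X^1,\dots,X^n$ be independent copies of $X$, and let $\hat\Sigma=n^{-1}\sum_kX^k(X^k)^{\mathrm T}$. The *regression estimator* minimizes, over symmetric $(\rho^{ij})$,

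$$\frac12\sum_{i=1}^p\sum_{k=1}^n\Big(X_i^k-\sum_{j\ne i}\rho^{ij}\sqrt{\sigma^{jj}/\sigma^{ii}}\,X_j^k\Big)^2+\lambda_n\sum_{i<j,\ (i,j)\notin\mathcal K}|\rho^{ij}|.\tag{2.1}$$

This is SCPG, and it is SPACE when $\mathcal K=\emptyset$. As in the linear model analyzed by Yu *and others*, the $\sigma^{ii}$ are held at their true values. The *likelihood estimator* minimizes, over positive definite $\Theta$,

$$\frac n2\{\operatorname{tr}(\hat\Sigma\Theta)-\log\det\Theta\}+\lambda_n\sum_{i<j,\ (i,j)\notin\mathcal K}|\Theta_{ij}|.\tag{2.2}$$

We fix $\Omega$ and let $n\to\infty$ with $\lambda_n/\sqrt n\to\lambda_0\in(0,\infty)$. Limits in $N$ or $p$ are taken afterwards.

For either loss, let $H$ be the expected Hessian and $V$ the covariance of the gradient, for one observation at the true parameter. Let $s_{\mathcal K}$ be the vector that holds the signs of the true parameters on $E\setminus\mathcal K$ and is zero elsewhere. For a positive definite $N\times N$ matrix $\Gamma$, define

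$$\hat\gamma(\Gamma,\zeta,\lambda)=\operatorname*{argmin}_\gamma\ \tfrac12(\gamma-\zeta)^{\mathrm T}\Gamma^{-1}(\gamma-\zeta)+\lambda\|\gamma\|_1.\tag{2.3}$$

The following lemma is the limit theory of Knight and Fu (2000), applied to supports.

**Lemma 2.1** For either estimator, the number of false edges converges in law and in mean to the support size $\mathrm{FP}(\mathcal K)$ of $\hat\gamma(\Gamma,\zeta,\lambda_0)$, where

$$\Gamma=(H^{-1})_{\mathcal G_0\mathcal G_0},\qquad \zeta\sim\mathcal N\big(-\lambda_0(H^{-1}s_{\mathcal K})_{\mathcal G_0},\ (H^{-1}VH^{-1})_{\mathcal G_0\mathcal G_0}\big).$$

*Proof.* See Appendix A.3. □

Choose an invertible $B$ with $B^{\mathrm T}B=\Gamma^{-1}$. Then (2.3) is the lasso with design $B$ and response

$$y=B\zeta=\mu+Z,\qquad Z\sim\mathcal N(0,T).$$

Let $A(y)$ be its support, and put $\mathrm{df}(\mu)=\mathrm E|A(\mu+Z)|$. Only $\mu$ depends on $\mathcal K$, and $\mu=0$ when $\mathcal K=E$. Comparing $F(E)$ with $F(\mathcal K)$ therefore amounts to comparing $\mathrm{df}(0)$ with $\mathrm{df}(\mu)$.

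For the likelihood estimator $V=H$, so $T=I$. For the regression estimator, the residuals of different nodes are correlated and have unequal variances, and $T$ can be far from a multiple of $I$.

## 3. ASYMPTOTIC NUMBERS OF FALSE EDGES

Our first theorem limits how much smaller the lasso model can be under a signal than under pure noise. It involves no limit in $n$.

**Theorem 3.1** For every $\eta>0$ there is a constant $L_\eta$ with the following property. Let $B$ be any invertible $N\times N$ design, $\lambda>0$, $\mu\in\mathbb R^N$ and $T=I$. If $\mathrm{df}(\mu)\le k$ and $L=\log(eN/k)\ge L_\eta$, then

$$\mathrm{df}(0)\le\Big(\frac12+\eta\Big)\,k\,\frac{L}{\log L}.$$

*Proof.* See Appendix B.1. □

**Corollary 3.2** For the likelihood estimator, as $N\to\infty$,

$$F(E)\le\Big(\frac12+o(1)\Big)\frac{\log N}{\log\log N}\,\max\{F(\mathcal K),1\},$$

uniformly over $\Omega$, $\lambda_0$ and $\mathcal K\subseteq E$.

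*Proof.* Take $k=\max\{F(\mathcal K),1\}$ and assume $L_\eta\ge e$. If $L\ge L_\eta$, apply Theorem 3.1 together with $L\le\log(eN)$. Otherwise $F(E)\le N\le e^{L_\eta}k$. □

Read from right to left, this is a lower bound. No choice of unpenalized true edges can improve on complete knowledge by more than the stated factor.

The second theorem allows any noise covariance and does not involve the dimension. We write $\operatorname{cond}$ for the ratio of the largest to the smallest eigenvalue.

**Theorem 3.3** Let $T$ be positive definite and $\kappa=\operatorname{cond}(\Gamma)\operatorname{cond}(T)$. Then, for all $\mu$ and $\lambda>0$,

$$\mathrm{df}(0)\le4\kappa^3\,\mathrm{df}(\mu).$$

Consequently, with $\chi=\operatorname{cond}(\Omega)$ and any $\mathcal K\subseteq E$, we have $F(E)\le4\chi^6F(\mathcal K)$ for the likelihood estimator and $F(E)\le4\chi^{18}F(\mathcal K)$ for the regression estimator.

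*Proof.* See Appendix B.2. □

## 4. EXTREMAL NETWORKS

We first show that both the iterated logarithm and the constant $1/2$ in Theorem 3.1 and Corollary 3.2 are exact.

**Theorem 4.1** For every $\eta>0$ there is an integer $h$ such that, for all large $p$, some $\Omega$ and $\lambda_0$ give the likelihood estimator

$$F(\emptyset)\le h+1,\qquad F(E)\ge\Big(\frac12-\eta\Big)(h+1)\frac{\log p}{\log\log p}.$$

The graph can be chosen to have either of the following properties:

- (a) every edge meets one of $h+1$ hub nodes;
- (b) there are exactly $N=p-2$ non-edges.

*Proof.* See Appendix C.1. □

In this construction, many non-edges share $h$ common noise factors. When the true edges are penalized, their shrinkage bias forces $h$ particular false edges into the model, and these absorb the common noise. When the bias is removed, those $h$ edges drop out. The common noise is then fitted by many false edges, each weakly correlated with it.

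For the regression estimator, the common noise can dominate all other noise, and the loss is much larger.

**Theorem 4.2** For every $N\ge2$ and $\delta>0$, there are $\lambda_0$ and a concentration matrix on $N+3$ nodes with $N$ non-edges for which the regression estimator satisfies

$$\mathrm P\{\mathrm{FP}(\emptyset)=1\}\ge1-\delta,\qquad \mathrm P\{\mathrm{FP}(E)=N-1\}\ge1-\delta.$$

*Proof.* See Appendix C.2. □

In particular, (1.1) becomes false if "no false edge" is replaced by "at most one false edge". Combining Theorems 4.1(b) and 4.2 with Corollary 3.2 and (1.2) gives the following.

**Corollary 4.3** Consider the supremum of $F(E)/\max\{F(\emptyset),1\}$ over all $\lambda_0$ and all models with $N\geq2$ non-edges. For the likelihood estimator it equals $(1/2+o(1))\log N/\log\log N$ as $N\to\infty$. For the regression estimator it lies in $[N-1,N]$.

## 5. CONCLUSION

Correct prior knowledge, used by removing penalties, can increase the expected number of false edges. We have determined the worst increase to first order for both estimators. It is slightly less than logarithmic in $N$ for the likelihood and linear in $N$ for SCPG. For models with a bounded condition number, it is bounded for both.

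These comparisons hold at a common tuning parameter in the fixed-dimension limit, as (1.1) does. They do not cover tuning each estimator separately by an information criterion. The extremal networks have unequal variances, and the one in Theorem 4.2 is dense. The exponents in Theorem 3.3 have not been optimized, and the exact dependence on the condition number remains open.

## APPENDIX A. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm of a vector, $\mathbf 1$ for a vector of ones, and $\operatorname{soft}(w)=\operatorname{sign}(w)(|w|-\lambda)_+$.

### A.1 *Facts about the lasso*

A vector $\gamma$ solves (2.3) if and only if

$$\gamma=\zeta-\lambda\Gamma z,\qquad \|z\|_\infty\le1,\qquad z_a=\operatorname{sign}(\gamma_a)\ \text{ whenever }\gamma_a\ne0.\tag{A.1}$$

Call $(\Gamma,\zeta,\lambda)$ *regular* if $|z_a|<1$ whenever $\gamma_a=0$. Both $\gamma$ and $z$ are continuous in $(\Gamma,\zeta,\lambda)$. Hence the regular triples with a given support form an open set.

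We use the projection form of the lasso (Tibshirani and Taylor, 2012). Let $b_a$ be the columns of $B$, and put

$$\mathcal P=\{x:|b_a^{\mathrm T}x|\le\lambda\text{ for all }a\}.$$

The residual $\pi(y)=y-B\hat\gamma$ is the Euclidean projection of $y$ onto $\mathcal P$. The fit $r(y)=B\hat\gamma$ is 1-Lipschitz and is the gradient of $\frac12\operatorname{dist}(y,\mathcal P)^2$. By (A.1),

$$y^{\mathrm T}r(y)=|r(y)|^2+\lambda\|\hat\gamma\|_1.\tag{A.2}$$

The event $\hat\gamma=0$ is $\{y\in\mathcal P\}$. A symmetric convex set has the largest Gaussian probability when the mean is zero (Anderson, 1955), so (1.1) holds for every $T$.

Let $P_A$ be the orthogonal projector onto the span of $\{b_a:a\in A\}$. For a given support $A$ and given signs, $\pi(y)=(I-P_A)y+\text{constant}$. Since $(I-P_A)b_a\ne0$ for $a\notin A$, the non-regular $y$ lie in finitely many hyperplanes. Elsewhere $r$ has Jacobian $P_{A(y)}$. Gaussian integration by parts (Stein, 1981) therefore gives, for $t>0$,

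$$\mathrm E\,Z^{\mathrm T}r(\mu+tZ)=t\,\mathrm E\operatorname{tr}(P_{A(\mu+tZ)}T).\tag{A.3}$$

Openness and the portmanteau theorem give the following.

*Stability.* Suppose $\Gamma_j\to\Gamma\succ0$ and $\zeta_j\to\zeta$ in law. For each $s$, the lower limit of the probability that $\hat\gamma(\Gamma_j,\zeta_j,\lambda)$ has support size $s$ is at least the probability that $(\Gamma,\zeta,\lambda)$ is regular with support size $s$. If $\zeta$ has a density, the support sizes converge in law and in mean.

Finally, if $W\sim\mathcal N(0,s^2)$ with $s\le1$, then

$$\mathrm E\operatorname{soft}(W)^2\le\min(1,2/\lambda^2)\,\mathrm P(|W|>\lambda).\tag{A.4}$$

Indeed, given $|W|>\lambda$, the overshoot has density proportional to $\exp\{-\lambda x/s^2-x^2/(2s^2)\}$ on $x>0$. It is thus stochastically smaller than $|W|$, and also than an exponential variable with rate $\lambda/s^2$.

### A.2 *The matrices $H$ and $V$*

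For (2.2), the coordinates are $\Theta_{ij}$ with $i\le j$, and $H=V$ is the Fisher information. Let $S_{\mathcal K}$ be the symmetric matrix with entries $s_{\mathcal K}$. Then

$$(H^{-1})_{ij,kl}=\sigma^{ik}\sigma^{jl}+\sigma^{il}\sigma^{jk},\qquad (H^{-1}s_{\mathcal K})_{ij}=(\Omega S_{\mathcal K}\Omega)_{ij}.\tag{A.5}$$

Identify a vector $u$ indexed by pairs $i<j$ with a symmetric matrix $U$ having zero diagonal, so that $\|U\|_F^2=2|u|^2$. For $u$ supported on $\mathcal G_0$, (A.5) gives $u^{\mathrm T}\Gamma u=\frac12\operatorname{tr}(U\Omega U\Omega)$. Hence $\operatorname{cond}(\Gamma)\le\chi^2$.

For (2.1), put

$$d_i=1/\sigma^{ii},\quad D=\operatorname{diag}(d_i),\quad R=D^{1/2}\Omega D^{1/2},\quad Y=D^{-1/2}X\sim\mathcal N(0,R^{-1}).$$

The matrix $R$ has unit diagonal and off-diagonal entries $-\rho^{ij}$. Every positive definite $R$ with unit diagonal, together with any positive diagonal $D$, arises from some $\Omega$.

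The loss of one observation is $\frac12\sum_id_i(Y_i-\sum_{j\ne i}\rho^{ij}Y_j)^2$. Its derivative in direction $u$ at the truth is $-Y^{\mathrm T}RDUY$, which has mean $-\operatorname{tr}(DU)=0$. Thus

$$u^{\mathrm T}Hu=\operatorname{tr}(DUR^{-1}U),\qquad u^{\mathrm T}Vu=\operatorname{tr}(DRDUR^{-1}U)+\operatorname{tr}(DUDU).\tag{A.6}$$

Since $\operatorname{cond}(D)\le\chi$ and $\operatorname{cond}(R)\le\chi^2$, we get $\operatorname{cond}(\Gamma)\le\operatorname{cond}(H)\le\chi^3$.

Next let $\omega_i$ be the eigenvalues of $D^{1/2}RD^{1/2}=D\Omega D$. Let $U'$ be $D^{1/2}UD^{1/2}$ written in a corresponding orthonormal eigenbasis. Then (A.6) reads

$$u^{\mathrm T}Hu=\sum_{i,j}U_{ij}'^2\,\frac{\omega_i+\omega_j}{2\omega_i\omega_j},\qquad u^{\mathrm T}Vu=\sum_{i,j}U_{ij}'^2\,\frac{(\omega_i+\omega_j)^2}{2\omega_i\omega_j}.$$

So $2\omega_{\min}H\preceq V\preceq2\omega_{\max}H$. In particular $V\succ0$ and $\operatorname{cond}(T)\le\operatorname{cond}(D\Omega D)\le\chi^3$.

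### A.3 *Proof of Lemma 2.1*

Write the parameter as the truth plus $u/\sqrt n$. Let $W_n$ be minus the gradient of the loss in $u$ at $u=0$, so that $W_n\to W\sim\mathcal N(0,V)$ in law.

The loss minus its value at $u=0$ equals $\frac12u^{\mathrm T}Hu-W_n^{\mathrm T}u+o_p(1)$, and its gradient equals $Hu-W_n+o_p(1)$, both uniformly on compact sets. The penalty minus its value at $u=0$ converges to $\lambda_0(s_{\mathcal K}^{\mathrm T}u+\|u_{\mathcal G_0}\|_1)$. The objectives are convex and the limit is strictly convex. As in Knight and Fu (2000, Theorem 2), the minimizers therefore converge in law, jointly with $W_n$, to the minimizer of

$$\tfrac12(u-\xi)^{\mathrm T}H(u-\xi)+\lambda_0\|u_{\mathcal G_0}\|_1,\qquad \xi=H^{-1}(W-\lambda_0s_{\mathcal K}).$$

Minimizing over the coordinates outside $\mathcal G_0$ gives (2.3) with $\zeta=\xi_{\mathcal G_0}$.

On $\mathcal G_0$, the gradient of the loss at the minimizer converges jointly to $-\lambda_0z$, with $z$ as in (A.1). Pass to an almost surely convergent representation. The limit is almost surely regular. A coordinate with a nonzero limit is eventually nonzero. For a coordinate with $|z_a|<1$, the gradient is eventually smaller than $\lambda_n/\sqrt n$ in absolute value, so that coordinate is eventually zero. Hence the supports converge. Their sizes are at most $N$, so the means converge too. □

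## APPENDIX B. PROOFS OF THE UPPER BOUNDS

### B.1 *Proof of Theorem 3.1*

We show that $tZ$ stays within about $\sqrt k$ of $\mathcal P$ as $t$ grows from $1$ to roughly $1+\log L/(2L)$. Convexity then bounds the rate at which this distance grows at $t=1$, and that rate determines $\mathrm{df}(0)$.

For $t\ge1$ put

$$A_t=A(\mu+tZ),\qquad g(t)=\mathrm E|A_t|,\qquad Q(t)=\mathrm E|P_{A_t}Z|^2,\qquad \Lambda=\frac{2L+\log L}{1-1/L}.$$

For a random vector, $\|\cdot\|$ denotes $(\mathrm E|\cdot|^2)^{1/2}$.

*Step 1: an entropy bound.* We claim that

$$Q(t)\le\Lambda\max\{g(t),k\}.\tag{B.1}$$

A bound of this order underlies the variance inequality of Bellec and Zhang (2021). Here we need its leading constant.

Let $w(A)=\mathrm P(A_t=A)$ and $\theta=(1-1/L)/2$. For a fixed set $A$, we have $\mathrm E\exp(\theta|P_AZ|^2)=L^{|A|/2}$. Hence

$$\mathrm E\big[w(A_t)L^{-|A_t|/2}e^{\theta|P_{A_t}Z|^2}\big]\le\sum_Aw(A)L^{-|A|/2}\,\mathrm Ee^{\theta|P_AZ|^2}=1.$$

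By Jensen's inequality, $\theta Q(t)\le\mathcal H+\frac12g(t)\log L$, where $\mathcal H$ is the entropy of $A_t$. Put $q_a=\mathrm P(a\in A_t)$. Subadditivity of entropy and concavity give

$$\mathcal H\le\sum_aq_a\log(e/q_a)\le g(t)\log\{eN/g(t)\}\le L\max\{g(t),k\}.$$

The last inequality uses that $x\log(eN/x)$ increases on $(0,N]$. This proves (B.1).

*Step 2: growth in the noise level.* Almost surely, $t\mapsto r(\mu+tZ)$ is continuous and piecewise affine with derivative $P_{A_t}Z$. So (A.3) gives

$$tg(t)=g(1)+\int_1^tQ(s)\,ds.$$

The function $v(t)=k+\int_1^tQ(s)\,ds$ is therefore at least $\max\{g(t),k\}$. By (B.1), $v'\le\Lambda v$ almost everywhere. It follows that

$$Q(t)\le\Lambda v(t)\le\Lambda k\,e^{\Lambda(t-1)}.\tag{B.2}$$

*Step 3: fluctuation of the fit.* Let $c=\mathrm Er(\mu+Z)$. Apply the Gaussian Poincaré inequality, $\operatorname{Var}f(Z)\le\mathrm E|\nabla f(Z)|^2$, to each coordinate of $r$. This yields

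$$\|r(\mu+Z)-c\|^2\le\mathrm E\|P_{A_1}\|_F^2=g(1)\le k.$$

Set $\varepsilon=(\log\Lambda-2\log\log\Lambda)/\Lambda$, which is positive for large $L$. By Minkowski's inequality and (B.2),

$$\|r(\mu+(1+\varepsilon)Z)-c\|\le\sqrt k+\int_1^{1+\varepsilon}\!\sqrt{Q(t)}\,dt\le\sqrt k\Big(1+\frac{2e^{\Lambda\varepsilon/2}}{\sqrt\Lambda}\Big)=\sqrt k\Big(1+\frac2{\log\Lambda}\Big).\tag{B.3}$$

*Step 4: removing the mean.* Since $\mathcal P$ is convex and symmetric, it contains

$$\tfrac12\{\pi(\mu+tZ)-\pi(\mu-tZ)\}=tZ-\tfrac12\{r(\mu+tZ)-c\}+\tfrac12\{r(\mu-tZ)-c\}.$$

Define $\psi(t)=\|\operatorname{dist}(tZ,\mathcal P)\|$. As $Z$ and $-Z$ have the same law,

$$\psi(t)\le\|r(\mu+tZ)-c\|.\tag{B.4}$$

This is a mean-square form of the noise barrier of Bellec (2018), with an arbitrary centering $c$.

*Step 5: convexity.* The function $\psi$ is positive. It is convex, being the $L^2$ norm of a nonnegative convex function of $t$. Differentiating $\psi^2/2$ and using (A.3) gives $\psi(1)\psi'(1)=\mathrm EZ^{\mathrm T}r(Z)=\mathrm{df}(0)$. Therefore, by (B.3) and (B.4),

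$$\mathrm{df}(0)\le\frac{\psi(1)\{\psi(1+\varepsilon)-\psi(1)\}}{\varepsilon}\le\frac{\psi(1+\varepsilon)^2}{4\varepsilon}\le\frac{k\Lambda\,(1+2/\log\Lambda)^2}{4(\log\Lambda-2\log\log\Lambda)}.$$

Since $\Lambda\sim2L$, the right side is $(1/2+o(1))kL/\log L$, where the $o(1)$ term depends only on $L$. □

### B.2 *Proof of Theorem 3.3*

Multiplying $(y,\lambda)$ or $(B,\lambda)$ by a positive constant does not change the support. So we may assume that the eigenvalues of $B^{\mathrm T}B$ lie in $[1/\kappa_1,1]$ and those of $T$ in $[1/\kappa_2,1]$, with $\kappa_1\kappa_2=\kappa$.

Let $W_a=b_a^{\mathrm T}Z$. Its variance $s_a^2$ lies in $[1/\kappa,1]$. We compare both $\mathrm{df}(0)$ and $\mathrm{df}(\mu)$ with

$$q=\sum_a\mathrm P(|W_a|>\lambda).$$

*Upper bound at zero.* The point $Z-B^{-\mathrm T}\operatorname{soft}(W)$ belongs to $\mathcal P$. By (A.4),

$$\mathrm E|r(Z)|^2\le\kappa_1q\min(1,2/\lambda^2).$$

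Also $\|\hat\gamma\|_1\le(\kappa_1|A(Z)|)^{1/2}|r(Z)|$. Then (A.2), (A.3) and the Cauchy–Schwarz inequality give

$$\mathrm{df}(0)/\kappa_2\le\mathrm E|r(Z)|^2+\lambda\mathrm E\|\hat\gamma\|_1\le\kappa_1\big\{q+\sqrt{2q\,\mathrm{df}(0)}\big\}.$$

Since $\kappa\sqrt{2q\,\mathrm{df}(0)}\le\mathrm{df}(0)/2+\kappa^2q$, we obtain $\mathrm{df}(0)\le4\kappa^2q$.

*Lower bound at $\mu$.* Fix $a$ and write $Z=Z'+W_aTb_a/s_a^2$, where $Z'$ is independent of $W_a$. Condition on $Z'$ and set

$$f(w)=b_a^{\mathrm T}r(\mu+Z'+wTb_a/s_a^2).$$

Along this line, $b_a^{\mathrm T}\pi=b_a^{\mathrm T}\mu+w-f(w)$ stays in $[-\lambda,\lambda]$. Hence $\int_{-t}^t|f'|\ge2(t-\lambda)_+$ for all $t>0$.

Let $\phi$ be the density of $W_a$, so that $\phi(w)=\int_{|w|}^\infty\{-\phi'(t)\}\,dt$. By Fubini's theorem and integration by parts,

$$\int|f'|\,\phi\ \ge\ \int_\lambda^\infty2(t-\lambda)\{-\phi'(t)\}\,dt=\mathrm P(|W_a|>\lambda).$$

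Almost surely $f'(W_a)=b_a^{\mathrm T}P_ATb_a/s_a^2$, with $A=A(\mu+Z)$. Averaging over $Z'$ and summing over $a$,

$$q\le\kappa\,\mathrm E\sum_a|P_Ab_a|\,|P_ATb_a|\le\kappa\,\mathrm E\big(\|P_AB\|_F\|P_ATB\|_F\big)\le\kappa\,\mathrm{df}(\mu).$$

The two bounds give $\mathrm{df}(0)\le4\kappa^3\mathrm{df}(\mu)$. By Appendix A.2, $\kappa\le\chi^2$ for (2.2) and $\kappa\le\chi^6$ for (2.1). □

## APPENDIX C. CONSTRUCTION OF THE NETWORKS

### C.1 *Proof of Theorem 4.1*

Choose $h\ge2$ and $\delta\in(0,1)$ such that

$$\frac{1-\delta}{1+\delta}\cdot\frac{h-1}{2}>\Big(\frac12-\eta\Big)(h+1).\tag{C.1}$$

Let $M=p-h-2$ and $\ell=\log M$. Asymptotic notation in Steps 1 and 3 refers to $M\to\infty$.

*Step 1: a lasso design.* Fix a finite set $\mathcal U$ of unit vectors in $\mathbb R^h$ such that $\max_{u\in\mathcal U}u^{\mathrm T}x\ge(1-\delta)|x|$ for all $x$. Let $u_1,\dots,u_M$ cycle through $\mathcal U$.

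Define $\lambda$ by $M\,\mathrm P\{|\mathcal N(0,1)|>\lambda\}=1/2$, so that $\lambda^2\sim2\ell$. Put

$$\varrho=\frac{\sqrt{h-1}}2,\qquad\tau=\frac{(1+\delta)\log\ell}{\lambda},\qquad\alpha=\frac{\tau}{(1-\delta)\varrho}.$$

Both $\tau$ and $\alpha$ tend to zero.

Write vectors of $\mathbb R^{h+M}$ as $(x_0,x_1,\dots,x_M)$ with $x_0\in\mathbb R^h$. The design $B$ has $h$ *hub columns* $(e_l,0)$ and $M$ *leaf columns* $(\alpha u_a,e_a)$. It is triangular with unit diagonal. Take $T=I$.

*Step 2: a mean under which few variables are selected.* Let $\mu_0=(\lambda+t)\mathbf 1$ and $\mu_a=-\alpha\lambda u_a^{\mathrm T}\mathbf 1$. Consider

$$\gamma_a=\operatorname{soft}(Z_a)\quad(a\ge1),\qquad\gamma_0=t\mathbf 1+Z_0-\alpha\sum_{a\geq1}\gamma_au_a.$$

The residual $\mu+Z-B\gamma$ has inner product $\lambda$ with each hub column, and $Z_a-\operatorname{soft}(Z_a)$ with leaf column $a$. Thus $\gamma$ is the lasso solution whenever all coordinates of $\gamma_0$ are positive.

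For fixed $M$, the probability of this event tends to one as $t\to\infty$. Hence $\mathrm{df}(\mu)\to h+1/2$. Fix $t$ so large that

$$\mathrm{df}(\mu)<h+1.\tag{C.2}$$

*Step 3: many variables are selected at mean zero.* Write $\pi=\pi(Z)$ and $r=r(Z)$. The point with hub part $0$ and leaf coordinates $Z_a-\operatorname{soft}(Z_a)$ lies in $\mathcal P$. So (A.4) gives

$$\mathrm E|r|^2\le h+1/2.\tag{C.3}$$

We claim that $\mathrm P(|\pi_0|>\varrho)\to0$. Let $x=\tau-1/\lambda$, which lies in $(0,1)$ for large $M$. Call leaf $a$ *high* if $Z_a>\lambda-x$. Shifting the Gaussian density shows that

$$\mathrm P(Z_a>\lambda-x)\ge e^{\lambda x-x^2/2}\,\mathrm P(Z_a>\lambda)\ge\frac{e^{-3/2}\ell^{1+\delta}}{4M}.$$

By Chebyshev's inequality, there is a constant $c_1>0$ such that, with probability tending to one, every $u\in\mathcal U$ has at least $c_1\ell^{1+\delta}$ high leaves with $u_a=u$.

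Suppose this holds and $|\pi_0|>\varrho$. Some $u\in\mathcal U$ then satisfies $\alpha u^{\mathrm T}\pi_0>\tau$. Because $\pi\in\mathcal P$, every leaf with $u_a=u$ has $\pi_a<\lambda-\tau$. Each high leaf among them has $r_a=Z_a-\pi_a>1/\lambda$. Therefore

$$|r|^2\ge c_1\ell^{1+\delta}/\lambda^2\to\infty.$$

By (C.3) and Markov's inequality, this has probability tending to zero. The claim follows.

When $|\pi_0|\le\varrho<\lambda$, no hub column is active. Then $r_0=\alpha\sum_{a\ge1}\hat\gamma_au_a$, and so

$$\|\hat\gamma\|_1\ge|r_0|/\alpha\ge(|Z_0|-\varrho)_+/\alpha.$$

The Poincaré inequality gives $\operatorname{Var}|Z_0|\le1$, whence $\mathrm E|Z_0|\ge\sqrt{h-1}=2\varrho$. The law of $Z_0$ does not depend on $M$, so discarding an event of vanishing probability changes $\mathrm E(|Z_0|-\varrho)_+$ by $o(1)$. By (A.2) and (A.3),

$$\mathrm{df}(0)\ge\lambda\mathrm E\|\hat\gamma\|_1\ge(1-o(1))\frac{\lambda\varrho}\alpha=(1-o(1))\,\frac{1-\delta}{1+\delta}\cdot\frac{h-1}2\cdot\frac{\ell}{\log\ell}.$$

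By (C.1), for all large $p$,

$$\mathrm{df}(0)>\Big(\frac12-\eta\Big)(h+1)\frac{\log p}{\log\log p}.\tag{C.4}$$

*Step 4: a graphical model.* Let $\Gamma_*=(B^{\mathrm T}B)^{-1}$ and $m=B^{-1}\mu$. Direct inversion shows that the leaf block of $\Gamma_*$ is $I$, that its hub–leaf entries are the coordinates of the vectors $-\alpha u_a$, and that $m_a=\mu_a$ for $a\ge1$.

Put $\beta=2\alpha\sqrt h$. Fix $p$ so large that (C.4) holds and $2(h+1)\beta+(h+1)^2\beta^2\le1/2$.

Perturb $m$, and symmetrically the hub rows and columns of $\Gamma_*$, so that all these entries are nonzero. By stability, a small enough perturbation preserves positive definiteness, (C.2) and (C.4). It also keeps each hub–leaf entry of $\Gamma_*$, and each $m_a/\lambda$ with $a\ge1$, at most $\beta$ in absolute value.

Let $J$ index the $h+M$ columns, and add two nodes $o$ and $c$. For $\theta\in(0,1)$, define, in the order $(o,c,J)$,

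$$\Omega=\begin{pmatrix}\theta^2&-\theta^3&0\\-\theta^3&1+m^{\mathrm T}\Gamma_*^{-1}m/\lambda^2&m^{\mathrm T}/\lambda\\0&m/\lambda&\Gamma_*\end{pmatrix},\qquad\lambda_0=\lambda/\theta.$$

The Schur complement at $c$ is $1-\theta^4>0$, so $\Omega\succ0$. Every edge meets $c$ or one of the $h$ hubs. The non-edges are the pairs $(o,j)$ with $j\in J$, and the pairs of leaves.

By (A.5), $\Gamma$ is block diagonal. Its block on the pairs $(o,j)$ is $\theta^2\Gamma_*$, and its block on the leaf pairs is $I$. Problem (2.3) therefore splits in two.

On the pairs $(o,j)$, (A.5) shows that $\zeta/\theta$ has covariance $\Gamma_*$. Its mean is $0$ for $\mathcal K=E$. For $\mathcal K=\emptyset$, its $j$th mean is

$$-\frac{\lambda}{\theta^2}\big\{\theta^2(S_\emptyset\Omega)_{oj}-\theta^3(S_\emptyset\Omega)_{cj}\big\}=m_j+O(\theta).$$

By (A.1), $\hat\gamma(\theta^2\Gamma_*,\zeta,\lambda/\theta)=\theta\,\hat\gamma(\Gamma_*,\zeta/\theta,\lambda)$. As $\theta\to0$, stability shows that the expected numbers of selected pairs tend to $\mathrm{df}(0)$ and $\mathrm{df}(\mu)$, respectively.

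A leaf pair $(a,b)$ is selected exactly when $|\zeta_{ab}|>\lambda_0$. Here $\zeta_{ab}$ has variance one. For either choice of $\mathcal K$, its mean has absolute value

$$\lambda_0|(\Omega S_{\mathcal K}\Omega)_{ab}|\le\lambda_0\{2(h+1)\beta+(h+1)^2\beta^2\}\le\lambda_0/2.$$

As $\theta\to0$ we have $\lambda_0\to\infty$, so the expected number of selected leaf pairs tends to zero. Together with (C.2) and (C.4), this proves (a) for small $\theta$.

For (b), perturb all entries of $\Gamma_*$ to be nonzero. The only non-edges are then the $p-2$ pairs $(o,j)$, and the calculation for those pairs is unchanged. □

### C.2 *Proof of Theorem 4.2*

*Step 1: a lasso problem with one-dimensional noise.* Let $\xi\sim\mathcal N(0,1)$. Choose $\varepsilon>0$ so that the event $\mathcal E=\{2\varepsilon\le|\xi|\le1/\varepsilon\}$ has probability greater than $1-\delta$. Put

$$v=(-2N,1,\dots,1)^{\mathrm T}\in\mathbb R^N,\qquad\beta=\varepsilon^{-2},\qquad t=(2N+2)/\varepsilon,$$

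$$\Gamma_*=2N(I+\beta vv^{\mathrm T}),\qquad\lambda_0=\frac{\varepsilon}{2N},\qquad m=\lambda_0\Gamma_*e_1+te_1.$$

The equation in (A.1) becomes $\gamma=\zeta-\varepsilon\{z+\beta(v^{\mathrm T}z)v\}$. We solve it on $\mathcal E$ in two cases.

First let $\zeta=\xi\mathbf 1$, where by symmetry we may assume $\xi>0$. Take $z_a=1$ for $a\ge2$, and

$$z_1=\frac{\xi/\varepsilon+2N(N-1)\beta}{1+4N^2\beta}\in(0,1).$$

Then $\gamma_1=0$, and $\gamma_a=\xi-\varepsilon+(\xi-\varepsilon z_1)/(2N)>0$ for $a\ge2$. The solution is regular with support size $N-1$.

Next let $\zeta=m+\xi\mathbf 1$. Take $z=(1,w,\dots,w)^{\mathrm T}$ with

$$w=\frac{\xi}{\varepsilon\{1+\beta(N-1)\}}\in(-1,1).$$

Then $\gamma_a=0$ for $a\ge2$, and

$$\gamma_1=\xi+t+2N\varepsilon w\beta(N-1)\ge t-(2N+1)|\xi|>0.$$

The solution is regular with support size $1$.

By Lemma 2.1 and stability, it now suffices to find a sequence of models, each with $N+3$ nodes and $N$ non-edges, along which

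$$\Gamma\to\Gamma_*,\qquad\operatorname{Cov}(\zeta)\to\mathbf 1\mathbf 1^{\mathrm T},\qquad-\lambda_0(H^{-1}s_\emptyset)_{\mathcal G_0}\to m.\tag{C.5}$$

*Step 2: an enlarged matrix.* Let $J=\{1,\dots,N,c',c\}$ and define, in this order,

$$\Psi=\mathbf 1\mathbf 1^{\mathrm T}+\begin{pmatrix}\Gamma_*-\mathbf 1\mathbf 1^{\mathrm T}&m/\lambda_0&0\\m^{\mathrm T}/\lambda_0&t'&0\\0&0&0\end{pmatrix}.$$

We have $\Gamma_*\succeq2NI\succ\mathbf 1\mathbf 1^{\mathrm T}$. For large $t'$, the second summand is therefore positive semidefinite with kernel spanned by $e_c$. Hence $\Psi\succ0$. By construction:

- the leading $N\times N$ block of $\Psi$ is $\Gamma_*$;
- $\Psi e_c=\mathbf 1$;
- the first $N$ entries of $-\lambda_0\Psi(e_c-e_{c'})$ form the vector $m$.

For any $x$ we have $x_c=x^{\mathrm T}\Psi^{-1}\mathbf 1$, and also $\mathbf 1^{\mathrm T}\Psi^{-1}\mathbf 1=1$. By the Cauchy–Schwarz inequality, $C=\Psi^{-1}-e_ce_c^{\mathrm T}$ is positive semidefinite with kernel spanned by $\mathbf 1$.

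Let $C^+$ be its Moore–Penrose inverse. For $\nu>0$, let $R_J$ be the correlation matrix of $\mathbf 1\mathbf 1^{\mathrm T}+\nu C^+$. The inverse of the latter matrix is $C/\nu+\mathbf 1\mathbf 1^{\mathrm T}/|J|^2$, and its diagonal entries tend to one as $\nu\to0$. Thus

$$R_J\to\mathbf 1\mathbf 1^{\mathrm T},\qquad\nu R_J^{-1}\to C.\tag{C.6}$$

*Step 3: a graphical model.* Add a node $o$. In the notation of Appendix A.2, set $d_o=\nu$ and $D_J=e_ce_c^{\mathrm T}+\nu I$. Let $R$ have unit diagonal, $J$-block $R_J$, and

$$\rho^{oc}=\tau,\qquad\rho^{oc'}=-\tau,\qquad\rho^{oa}=0\quad(1\le a\le N).$$

For small $\nu$, and then small $\tau>0$, the matrix $R$ is positive definite and the non-edges are exactly $(o,1),\dots,(o,N)$.

By (A.6), $H$ and $V$ are continuous in $\tau$. At $\tau=0$, $H$ has no entries linking the pairs $(o,j)$ to the pairs inside $J$. Its block on the pairs $(o,j)$ is

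$$H_o=\nu R_J^{-1}+D_J.$$

At $\tau=0$, the negative gradient of the loss on these pairs is

$$Y_o(\nu Y_J+D_JR_JY_J)=Y_o\,H_oR_JY_J,$$

where $Y_o$ is standard normal and independent of $Y_J$. The corresponding block of $H^{-1}VH^{-1}$ is therefore $R_J$.

The sign vector $s_\emptyset$ does not depend on $\tau>0$, and it equals $e_c-e_{c'}$ on the pairs $(o,j)$. So, as $\tau\downarrow0$, the three quantities in (C.5) tend to the restrictions to $\{1,\dots,N\}$ of

$$H_o^{-1},\qquad R_J,\qquad-\lambda_0H_o^{-1}(e_c-e_{c'}).$$

Now let $\nu\to0$. By (C.6), $H_o\to C+e_ce_c^{\mathrm T}=\Psi^{-1}$ and $R_J\to\mathbf 1\mathbf 1^{\mathrm T}$. The properties of $\Psi$ in Step 2 then give (C.5) along a diagonal sequence. □

## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6**, 170–176.

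BELLEC, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

BELLEC, P. C. AND ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics* **49**, 1864–1903.

BELLONI, A. AND CHERNOZHUKOV, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* **19**, 521–547.

FRIEDMAN, J., HASTIE, T. AND TIBSHIRANI, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9**, 432–441.

KNIGHT, K. AND FU, W. (2000). Asymptotics for lasso-type estimators. *The Annals of Statistics* **28**, 1356–1378.

PENG, J., WANG, P., ZHOU, N. AND ZHU, J. (2009). Partial correlation estimation by joint sparse regression models. *Journal of the American Statistical Association* **104**, 735–746.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics* **9**, 1135–1151.

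SU, W., BOGDAN, M. AND CANDÈS, E. (2017). False discoveries occur early on the Lasso path. *The Annals of Statistics* **45**, 2133–2150.

TIBSHIRANI, R. J. AND TAYLOR, J. (2012). Degrees of freedom in lasso problems. *The Annals of Statistics* **40**, 1198–1232.

VASWANI, N. AND LU, W. (2010). Modified-CS: modifying compressive sensing for problems with partially known support. *IEEE Transactions on Signal Processing* **58**, 4595–4607.

YU, D., SON, W., LIM, J. AND XIAO, G. (2015). Statistical completion of a partially identified graph with applications for the estimation of gene regulatory networks. *Biostatistics* **16**, 670–685.

YUAN, M. AND LIN, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* **94**, 19–35.

ZHANG, C.-H. AND HUANG, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *The Annals of Statistics* **36**, 1567–1594.

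ZOU, H., HASTIE, T. AND TIBSHIRANI, R. (2007). On the "degrees of freedom" of the lasso. *The Annals of Statistics* **35**, 2173–2192.
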